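\documentclass[amssymb,nobibnotes,aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Barrier- and Dimension-Independent Sampling via Birth-Death Moves in Collective Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Langevin dynamics augmented with birth-death moves can equilibrate a metastable system without crossing its barriers.
The existing convergence theory concerns overdamped dynamics with a birth-death rate that sees the entire state of a particle.
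In molecular simulation, the dynamics has inertia, densities can be estimated only in a few collective variables, and the free energy of these variables is unknown.
These three points were left open by Pampel, Holbach, Hartung, and Valsson (arXiv:2209.00607, 2022).
In this work, we treat all three for a version of their scheme in which the birth-death term is evaluated at a randomly displaced point.
Our main assumption is a log-Sobolev inequality for the equilibrium distribution conditioned on the collective variables.
We prove that every cycle of the scheme then strictly contracts a sum of two R\'enyi divergences to the full equilibrium distribution.
The contraction is global, holds for overdamped and underdamped dynamics, and has an explicit factor that contains neither the barrier height nor the dimension.
The number of particles needed for a given accuracy is also independent of both, provided that all metastable states are populated initially.
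When the free energy is unknown, we couple the birth-death moves to an adaptive bias and prove, in the mean-field limit, that the ensemble learns the free energy exponentially fast, in a time that is nearly linear in the inverse temperature.
\end{abstract}

\maketitle

\section{Introduction}

Many computations in statistical physics and Bayesian inference require samples from a distribution $\pi\propto e^{-\beta U}$ with several well separated modes. Langevin dynamics relaxes quickly inside each mode, but the time needed to find the relative weights of the modes grows exponentially with the barriers between them. An ensemble of interacting simulations, or particles, can avoid this delay by deleting particles in overpopulated states and copying particles in underpopulated ones.

Lu, Lu, and Nolen~\cite{LLN} formulated this idea by adding a birth-death term with rate $\log(\rho/\pi)$ to the Fokker-Planck equation for the particle density $\rho$. They proved a convergence rate that does not depend on $U$, and Lu, Slep\v{c}ev, and Wang~\cite{LSW} weakened the conditions on the initial density. Pampel, Holbach, Hartung, and Valsson~\cite{PHHV} adapted the method to rare event energy landscapes. They smoothed both $\rho$ and $\pi$ with a kernel, so that $\pi$ remains stationary, and applied the birth-death moves only after a fixed stride. Their simulations equilibrate at a speed that is insensitive to the barrier height. This includes underdamped dynamics with a birth-death rate that ignores the momenta, for which they have no theory. They also point out that high-dimensional applications require the moves to act only on a few collective variables, whose free energy must be estimated on the fly.

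Later work has added an exploration component~\cite{TanLu}, preconditioning~\cite{Leviyev}, and a sequential Monte Carlo discretization~\cite{CP}, and has studied kernel approximations~\cite{LSW} and propagation of chaos~\cite{Lazic}. Lindsey, Weare, and Zhang~\cite{LWZ} analyzed a related Metropolized scheme and described how to restrict its interaction to a subset of the variables. There are also polynomial bounds for tempered samplers that assume only local mixing~\cite{MS,LeeSG,HIS}. To our knowledge, however, no barrier-independent rate has been proved for a birth-death sampler that sees only part of the state, even when the unseen part consists of the momenta alone.

In this work, we prove such a result. We assume that the equilibrium distribution conditioned on the collective variables satisfies a log-Sobolev inequality. This is the usual way of saying that the collective variables capture the metastability~\cite{LRS08}, and it does not restrict the height of the free energy barriers. Under this assumption, one stride of dynamics followed by one birth-death step is a global contraction toward the full equilibrium distribution (Theorem 1). For overdamped and underdamped Langevin dynamics, the contraction factor depends only on the conditional log-Sobolev constant, a bound on $\nabla^2U$, and the parameters of the scheme (Theorem 2). The free energy can be learned by the same ensemble (Theorem 3). For a given free energy, the number of particles is governed by the populated volume in the space of collective variables, whatever the dimension and the barriers (Theorem 4).

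Section~\ref{sec:overview} explains the scheme and the idea of the proof. Section~\ref{sec:theory} contains the mean-field theory, and Section~\ref{sec:implementation} the particle algorithm and its error bound. In Section~\ref{sec:applications}, we verify the assumptions for three classes of landscapes. Section~\ref{sec:summary} lists what remains open.

\section{Overview of the method}\label{sec:overview}

\subsection{Motivation and context}

A birth-death rate that sees the whole state lowers the largest value of $\rho/\pi$ and raises the smallest. The resulting pointwise control is behind the rates in Refs.~\cite{LLN,LSW}. It is lost when the rate depends only on a marginal of $\rho$. If a value of the collective variables is underpopulated, then all particles with this value are multiplied, including those whose hidden coordinates are already overrepresented. A birth-death step can therefore move the ensemble away from equilibrium.

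Only the dynamics can repair this, by spreading the particles over the hidden coordinates. Pointwise estimates of this spreading typically deteriorate exponentially with the number of hidden coordinates. We use hypercontractivity instead, which has no such loss.

\subsection{Description of the method}

The particles first move independently for a time $\theta$. We then form a Gaussian kernel density estimate $\psi$ of their collective variables and compare it with the equilibrium marginal $\nu$, smoothed by the same kernel. Up to a constant, $\log(\psi/\nu)$ is the birth-death term $\Lambda^{\mathrm{mu}}$ of Ref.~\cite{PHHV}. Each particle reads this term at a point drawn from its own kernel and receives the weight $(\nu/\psi)^\alpha$. Particles are killed and duplicated according to these weights. The exponent $\alpha$ corresponds to the product of the rate factor and the stride in Ref.~\cite{PHHV}.

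There are two differences from the algorithm of that paper. We use exponential weights in place of exponential clocks, which agrees with it to first order in $\alpha$. More importantly, the term is not read at the center of the kernel. The random displacement turns the birth-death step into an exact conditioning, so that we can study it separately for each value of the displaced variable. For each such value, forward hypercontractivity bounds the excess of particles and reverse hypercontractivity bounds the deficit. H\"older's inequality combines the two bounds into a contraction. Transport between different values of the collective variables is never used, which is why the barriers do not appear.

\section{Theory}\label{sec:theory}

\subsection{Langevin dynamics with birth-death steps in collective variables}

Let $U\in C^2(\R^d)$ be such that $\pi\propto e^{-\beta U}$ is a probability distribution. We consider the overdamped dynamics
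\begin{equation}\label{eq:over}
 \diff x=-\nabla U(x)\diff t+\sqrt{2/\beta}\diff W
\end{equation}
with state $z=x$ and equilibrium $\mu=\pi$, and the underdamped dynamics
\begin{equation}\label{eq:under}
 \diff x=v\diff t,\qquad \diff v=-\nabla U(x)\diff t-\gamma v\diff t+\sqrt{2\gamma/\beta}\diff W
\end{equation}
with state $z=(x,v)$ and equilibrium $\mu=\pi\otimes\mathcal N(0,\beta^{-1}I)$. Let $P$ be the transition kernel over the time $\theta$. More generally, $P$ may be any Markov kernel that preserves $\mu$. We write $P^*$ for its adjoint kernel in $L^2(\mu)$, so that $\rho=h\mu$ implies $\rho P=(P^*h)\mu$.

The collective variables are given by a measurable map $\xi\colon\R^d\to\R^k$. For a bandwidth $\sigma\ge0$ and an independent standard Gaussian vector $G$, set
\begin{equation}
 Y=\xi(x)+\sigma G,\qquad Kw(z)=\E\, w(\xi(x)+\sigma G).
\end{equation}
If $z$ has law $\rho$, we denote the law of $Y$ by $\rho K$. For $\sigma>0$, its density is the marginal of $\xi$ convolved with the density $K_\sigma$ of $\sigma G$. Let $\nu=\mu K$, and let $\mu_y$ be the equilibrium law of $z$ given $Y=y$. For $\sigma>0$, the position marginal of $\mu_y$ is the restrained ensemble
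\begin{equation}\label{eq:restrained}
 \pi_y(x)\propto\exp\left(-\beta U(x)-\frac{|\xi(x)-y|^2}{2\sigma^2}\right).
\end{equation}
With $\Pi f(y)=\int f\diff\mu_y$, we have
\begin{equation}\label{eq:duality}
 \int f\,Kw\diff\mu=\int (\Pi f)\,w\diff\nu
\end{equation}
for all $f,w\ge0$. In particular, $(f\mu)K=(\Pi f)\nu$.

We allow the scheme to use an estimate $\hat\nu=r\nu$ in place of $\nu$, where $r>0$. In the mean-field description, one cycle maps the probability measure $\rho=h\mu$ to the probability measure $\Phi_r(\rho)$ defined by
\begin{equation}\label{eq:cycle}
 g=P^*h,\qquad m=\Pi g,\qquad w=(r/m)^\alpha,\qquad \Phi_r(\rho)\propto g\,(Kw)\,\mu .
\end{equation}
Here $m=\psi/\nu$ with $\psi=\rho PK$, so that $w=(\hat\nu/\psi)^\alpha$. Clearly $\Phi_1(\mu)=\mu$ for every bandwidth. For $\alpha=1$, the birth-death step has the form of a Richardson--Lucy update~\cite{RL}.

\medskip

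\textbf{Remark.} The displacement matters for stability. If $\alpha\le1$ and $r=1$, the normalizing constant in Eq.~\eqref{eq:cycle} is $\int m^{1-\alpha}\diff\nu\le1$. Jensen's inequality for $P^*$ and $K$ then gives, for every $P$, $\xi$, and $\sigma$,
\begin{equation}
 \KL(\mu|\Phi_1(\rho))+\alpha\KL(\nu|\rho PK)\le\KL(\mu|\rho).
\end{equation}
If instead $Kw$ is replaced by $w\circ\xi$, the equilibrium can be repelling. Take $\mu=(\mu^{(1)}+\mu^{(2)})/2$ for two disjoint states, and let $P$ equilibrate each state without ever leaving it. Let $\sigma=1$, and let $\xi$ have the laws $(1-2u)\delta_b+u(\delta_0+\delta_2)$ and $(1-2u)\delta_b+2u\delta_1$ in the two states. Their difference is $f=u(\delta_0-2\delta_1+\delta_2)$. To first order, one cycle multiplies an imbalance between the states by $1-\frac\alpha4\int (K_1*f)/\nu\diff f$. Let $u\to0$ and then $b\to\infty$. The atom at $0$ dominates the integral, which therefore has the sign of $1-2e^{-1/2}+e^{-2}<0$, and the imbalance grows.

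\subsection{Theoretical results}

For $s\ne0$ and $f\ge0$, write $\|f\|_s=(\int f^s)^{1/s}$, where the integral is taken with respect to $\mu$ for functions of $z$ and with respect to $\nu$ for functions of $y$. We write $\|f\|_{s,y}$ when it is taken with respect to $\mu_y$. These quantities are nondecreasing in $s$. A probability measure $\chi$ on a Euclidean space satisfies the log-Sobolev inequality with constant $\eta$ if
\begin{equation}
 \int f^2\log f^2\diff\chi\le\frac2\eta\int|\nabla f|^2\diff\chi
\end{equation}
for all smooth $f$ with $\int f^2\diff\chi=1$. We use the standard facts about this inequality and the Poincar\'e inequality, namely tensorization and the Bakry--\'Emery and Holley--Stroock criteria~\cite{BGLbook}.

\medskip

\textbf{Assumption A($\eta$).} There is a Euclidean norm $|\cdot|_*$ on the state space such that, for $\nu$-almost every $y$, the measure $\mu_y$ has a Lebesgue density on an affine subspace $E_y$ and the following conditions hold.
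\begin{itemize}
\item On $(E_y,|\cdot|_*)$, the measure $\mu_y$ satisfies the log-Sobolev inequality with constant $\eta\in(0,\infty)$.
\item For all $z,z'\in E_y$, all $s>1$, and all bounded $f\ge0$,
\begin{equation}\label{eq:harnack}
 (P^*f(z))^s\le P^*(f^s)(z')\exp\left(\frac{s\,|z-z'|_*^2}{2(s-1)}\right).
\end{equation}
\end{itemize}

Eq.~\eqref{eq:harnack} is Wang's dimension-free Harnack inequality~\cite{Wang97}. It expresses short-time smoothing and says nothing about global mixing. We verify it for Langevin dynamics in Section~\ref{sec:langevin}. From now on, we set
\begin{equation}\label{eq:constants}
 q=\frac{\eta}{3+2\eta},\qquad \alpha_0=\frac{\eta}{2+2\eta},\qquad \kappa=\frac{\alpha\eta}{3+\eta}=\frac{\alpha q}{1-q}.
\end{equation}
Note that $q,\alpha_0<1/2$ and $\alpha q\le\kappa\le\alpha$. We measure the distance from $\rho=h\mu$ to equilibrium by
\begin{equation}
 \cD(\rho)=\log\frac{\|h\|_2}{\|h\|_{-q}} .
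\end{equation}
This is an integral analog of Hilbert's projective distance $\log(\sup h/\inf h)$, which bounds it from above, and it does not depend on the normalization of $h$. It equals half the R\'enyi divergence of order $2$ of $\rho$ from $\mu$ plus the R\'enyi divergence of order $1+q$ of $\mu$ from $\rho$. Hence
\begin{equation}\label{eq:DKL}
 \tfrac12\KL(\rho|\mu)+\KL(\mu|\rho)\le\cD(\rho).
\end{equation}

Harnack inequalities are a known route to hypercontractivity~\cite{Wang97,Wang14}. We need a version for the measures $\mu_y$, which $P$ does not preserve. It rests on the following theorem of Bobkov, Gentil, and Ledoux (Theorem 2.1 in Ref.~\cite{BGL}). Let $\chi$ be an absolutely continuous probability measure on a Euclidean space that satisfies the log-Sobolev inequality with constant $\eta$. Then, for all bounded measurable $F$, all $t>0$, and all $b\in\R$,
\begin{equation}\label{eq:BGL}
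 \|e^{Q_tF}\|_{L^{b+\eta t}(\chi)}\le\|e^F\|_{L^b(\chi)},\qquad Q_tF(z)=\inf_{z'}\left(F(z')+\frac{|z-z'|^2}{2t}\right).
\end{equation}

\medskip

\textbf{Lemma 1.} Assume A($\eta$). For measurable $h\ge0$, let $g=P^*h$ and $H_s=(\Pi P^*(h^s))^{1/s}$. Then, for $\nu$-almost every $y$,
\begin{equation}\label{eq:hyper}
 \|g\|_{2+\eta,y}\le H_2(y),\qquad \|g\|_{-q,y}\ge H_{2q}(y).
\end{equation}

\medskip

\textbf{Proof.} Suppose first that $\log h$ is bounded, and let $F_s=s^{-1}\log P^*(h^s)$. Then $e^{F_1}=g$ and $\|e^{F_s}\|_{s,y}=H_s(y)$. For $0<p<p'$, Eq.~\eqref{eq:harnack} with $f=h^p$ and $s=p'/p$ reads
\begin{equation}
 F_p(z)\le F_{p'}(z')+\frac{|z-z'|_*^2}{2(p'-p)} .
\end{equation}
Thus $F_p\le Q_{p'-p}F_{p'}$ on $E_y$, and Eq.~\eqref{eq:BGL} gives
\begin{equation}
 \|e^{F_p}\|_{b+\eta(p'-p),y}\le\|e^{F_{p'}}\|_{b,y}.
\end{equation}
The choice $(p,p',b)=(1,2,2)$ is the first claim. The choice $(p,p',b)=(2q,1,-q)$ is the second, because $-q+\eta(1-2q)=2q$. For general $h$, apply this to $\min(h,j)+\eps$, and let $\eps\to0$ and then $j\to\infty$.
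\hfill$\square$

\medskip

We can now prove the main result.

\medskip

\textbf{Theorem 1.} Assume A($\eta$) and let $0<\alpha\le\alpha_0$. Then every probability measure $\rho$ with $\cD(\rho)<\infty$ satisfies
\begin{equation}
 \cD(\Phi_1(\rho))\le(1-\kappa)\,\cD(\rho).
\end{equation}
More generally, if $\cE(r)=\log(\|r\|_2\|1/r\|_2)$ is finite, then
\begin{equation}\label{eq:main}
 \cD(\Phi_r(\rho))\le(1-\kappa)\,\cD(\rho)+\alpha\,\cE(r).
\end{equation}

\medskip

\textbf{Proof.} We use the notation of Eq.~\eqref{eq:cycle} and Lemma 1, and put $\tilde h=g\,Kw$. The number $H_s(y)$ is the $L^s$ mean of $h$ under the probability measure $\mu_yP^*$, and these measures average to $\mu$. Therefore $H_s$ is nondecreasing in $s$, and
\begin{equation}\label{eq:Hs}
 H_1=m,\qquad \int H_s^s\diff\nu=\|h\|_s^s .
\end{equation}
In particular, $0<H_{-q}\le H_2<\infty$ almost everywhere. For $s\in\{2,-q\}$, the function $t\mapsto t^s$ is convex. Jensen's inequality for $K$ and Eq.~\eqref{eq:duality} give
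\begin{equation}\label{eq:fibers}
 \|\tilde h\|_s^s\le\int g^sK(w^s)\diff\mu=\int\|g\|_{s,y}^s\,w(y)^s\,\nu(\diff y).
\end{equation}

We first take $s=2$. Since $\frac12=\alpha_0+\frac{1-\alpha_0}{2+\eta}$, H\"older's inequality, Lemma 1, and $m\le H_2$ yield
\begin{equation}
 \|g\|_{2,y}\le m^{\alpha_0}\|g\|_{2+\eta,y}^{1-\alpha_0}\le m^{\alpha_0}H_2^{1-\alpha_0}\le m^\alpha H_2^{1-\alpha}.
\end{equation}
The factor $m^\alpha$ cancels against the weight. Another application of H\"older's inequality gives
\begin{equation}\label{eq:upper}
 \|\tilde h\|_2^2\le\int H_2^{2(1-\alpha)}r^{2\alpha}\diff\nu\le\|h\|_2^{2(1-\alpha)}\|r\|_2^{2\alpha}.
\end{equation}

We next take $s=-q$. The number $a=q/(1-q)=\kappa/\alpha$ satisfies $1=\frac{a}{2q}+\frac{1-a}{2}$. H\"older's inequality under $\mu_yP^*$ therefore gives $m\le H_{2q}^aH_2^{1-a}$. Together with Lemma 1 and $H_{2q}\ge H_{-q}$, this shows that
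\begin{equation}\label{eq:fiberlower}
 \|g\|_{-q,y}^{-q}\,m^{\alpha q}\le H_{2q}^{-q(1-\kappa)}H_2^{q(\alpha-\kappa)}\le \big(H_{-q}^{-q}\big)^{1-\kappa}\big(H_2^2\big)^{q(\alpha-\kappa)/2}.
\end{equation}
We multiply by $(r^{-2})^{\alpha q/2}$ and integrate. The three exponents are nonnegative, and their sum is at most $1-\kappa+\alpha q\le1$. As $\nu$ is a probability measure, H\"older's inequality and Eqs.~\eqref{eq:Hs} and \eqref{eq:fibers} give
\begin{equation}\label{eq:lower}
 \|\tilde h\|_{-q}^{-q}\le\|h\|_{-q}^{-q(1-\kappa)}\,\|h\|_2^{q(\alpha-\kappa)}\,\|1/r\|_2^{\alpha q}.
\end{equation}
Finally, multiply the square root of Eq.~\eqref{eq:upper} by the $q$-th root of Eq.~\eqref{eq:lower}. The powers of $\|h\|_2$ add up to $(1-\alpha)+(\alpha-\kappa)=1-\kappa$, and taking logarithms gives Eq.~\eqref{eq:main}.
\hfill$\square$

\medskip

With the exact marginal, $\kappa^{-1}\log(\cD(\rho_0)/\eps)$ cycles thus suffice to reach $\cD\le\eps$. A typical initial ensemble is equilibrated within the sets $\Omega_i$ of a partition into metastable states, but gives them the wrong weights $a_i$. In this case,
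\begin{equation}\label{eq:warm}
 \rho_0=\sum_i a_i\,\mu(\,\cdot\,|\Omega_i),\qquad \cD(\rho_0)\le\max_{i,j}\log\frac{a_i\,\mu(\Omega_j)}{a_j\,\mu(\Omega_i)},
\end{equation}
so the barriers do not enter through the initial condition either.

Eq.~\eqref{eq:main} also covers estimates $r_n\nu$ that change from cycle to cycle. Whatever their source, $\cE(r_n)\to0$ implies $\cD(\rho_n)\to0$. Since $\cE$ is defined through averages under $\nu$, errors in the barrier regions are discounted by the small equilibrium weight of these regions.

\subsection{The overdamped and underdamped Langevin dynamics cases}\label{sec:langevin}

\textbf{Theorem 2.} Let $\sigma>0$, or let $\sigma=0$ and $\xi$ be linear. Assume that, for $\nu$-almost every $y$, the position marginal $\pi_y$ of $\mu_y$ satisfies the log-Sobolev inequality with constant $\beta\lambda$ in the standard norm. Let $L>0$. Then Assumption A($\eta$), and hence Theorem 1, holds in the following cases.
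\begin{itemize}
\item For the overdamped dynamics with $\nabla^2U\ge-L$, it holds with
\begin{equation}\label{eq:etaover}
 \eta=\frac{\lambda}{L}\left(1-e^{-2L\theta}\right).
\end{equation}
\item For the underdamped dynamics with $\|\nabla^2U\|\le L$ in operator norm, it holds with
\begin{equation}\label{eq:etaunder}
 \eta=\frac{2\gamma\theta\,\min(1,\lambda\theta^2)}{(4+2\gamma\theta+L\theta^2)^2}.
\end{equation}
\end{itemize}

\medskip

\textbf{Proof.} In the overdamped case, $P^*=P$. Wang's theorem~\cite{Wang97} states that the semigroup generated by $\Delta-\nabla V\cdot\nabla$ with $\nabla^2V\ge-M$ satisfies Eq.~\eqref{eq:harnack} at time $t$ with $|x|_*^2=M|x|^2/(1-e^{-2Mt})$. We apply it with $V=\beta U$, $M=\beta L$, and $t=\theta/\beta$. Multiplying the squared norm by a constant divides the log-Sobolev constant by the same constant, which gives Eq.~\eqref{eq:etaover}.

In the underdamped case, we use a coupling by change of measure, as in Ref.~\cite{GW}. Define
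\begin{equation}\label{eq:norm}
 |(x,v)|_*^2=\beta c\,(|x|^2+\theta^2|v|^2),\qquad c=\frac{(4+2\gamma\theta+L\theta^2)^2}{2\gamma\theta^3}.
\end{equation}
Let $z-z'=(x_*,v_*)$ and
\begin{equation}
 \varphi(t)=p_0(t/\theta)\,x_*+p_1(t/\theta)\,\theta v_*,\qquad p_0(t)=1-3t^2+2t^3,\qquad p_1(t)=t(1-t)^2 .
\end{equation}
The pair $(\varphi,\dot\varphi)$ equals $z-z'$ at time $0$ and vanishes at time $\theta$. Let $z_t=(x_t,v_t)$ solve Eq.~\eqref{eq:under} from $z'$. Then $z_t+(\varphi,\dot\varphi)$ starts at $z$, ends at $z_\theta$, and solves Eq.~\eqref{eq:under} with the additional force
\begin{equation}
 u_t=\ddot\varphi+\gamma\dot\varphi+\nabla U(x_t+\varphi)-\nabla U(x_t).
\end{equation}
The integrals of $(p_0^{(j)})^2+(p_1^{(j)})^2$ over $[0,1]$ are $8/21$, $4/3$, and $16$ for $j=0,1,2$. Since $|u|\le|\ddot\varphi|+\gamma|\dot\varphi|+L|\varphi|$, the Cauchy--Schwarz and Minkowski inequalities give the deterministic bound
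\begin{equation}\label{eq:cost}
 \frac{\beta}{2\gamma}\int_0^\theta|u_t|^2\diff t\le|z-z'|_*^2 .
\end{equation}
Let $\mathcal M$ be the stochastic exponential of $-\sqrt{\beta/(2\gamma)}\int u\cdot\diff W$ at time $\theta$. By Girsanov's theorem, $Pf(z)=\E[\mathcal Mf(z_\theta)]$. For $s'=s/(s-1)$, Eq.~\eqref{eq:cost} implies $\E \mathcal M^{s'}\le\exp(\frac12s'(s'-1)|z-z'|_*^2)$. H\"older's inequality now gives Eq.~\eqref{eq:harnack} for $P$. The kernel $P^*$ is $P$ conjugated by $v\mapsto-v$, which is an isometry, so it satisfies the same inequality.

In the norm of Eq.~\eqref{eq:norm}, the two factors of $\mu_y=\pi_y\otimes\mathcal N(0,\beta^{-1}I)$ have log-Sobolev constants $\lambda/c$ and $1/(c\theta^2)$. Tensorization gives Eq.~\eqref{eq:etaunder}.
\hfill$\square$

\medskip

Neither $d$ nor $\beta$ appears in Eqs.~\eqref{eq:etaover} and \eqref{eq:etaunder}. Every friction and every stride is allowed. In particular, the hidden coordinates need not equilibrate between birth-death steps.

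\subsection{The case of an unknown free energy}\label{sec:unknown}

We now let the ensemble itself estimate the smoothed free energy $A=-\log\nu$. Let $\sigma>0$, let $\xi(x)$ consist of the first $k$ coordinates of $x$, and let $S\subset\R^k$ be a bounded open convex region of interest with diameter $\ell$. A bounded estimate $A_n\colon S\to\R$ defines a biased potential $U_n$ and a tilted kernel $\mathcal K_n$ by
\begin{equation}
 B_n(x)=\int_SK_\sigma(y-\xi(x))\,e^{A_n(y)}\diff y,\qquad U_n=U-\beta^{-1}\log B_n,\qquad
 \mathcal K_n(z,\diff y)=\frac{K_\sigma(y-\xi(x))\,e^{A_n(y)}}{B_n(x)}1_S(y)\diff y .
\end{equation}
Let $P_n$ and $\mu_n\propto B_n\mu$ be the Langevin kernel and the equilibrium for $U_n$. If $A_n=A$, then $\mu_n\mathcal K_n$ is uniform on $S$. We therefore aim the birth-death step at the uniform distribution, and add the logarithm of its weight to the estimate:
\begin{equation}\label{eq:adaptive}
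 \psi_n=\rho_nP_n\mathcal K_n,\qquad w_n=\psi_n^{-\alpha},\qquad \rho_{n+1}\propto(\mathcal K_nw_n)\,\rho_nP_n,\qquad A_{n+1}=A_n+\log w_n .
\end{equation}
These equations do not involve $A$, and one may start from $A_0=0$.

The ingredients are known. Convolved biases are used in the accelerated weight histogram method~\cite{AWH}, and selection was added to adaptive biasing in Ref.~\cite{LRS07}. Reweighting particles to follow a changing potential is standard in sequential Monte Carlo~\cite{RS,CJ}. Exponential convergence of a different adaptive bias with underdamped dynamics, without selection, was proved in Ref.~\cite{LLM}. What we use here is that the birth-death step in Eq.~\eqref{eq:adaptive} cancels the lag created by the bias update exactly.

Below, $\osc$ denotes the supremum minus the infimum, and $\sd$ denotes the standard deviation under the uniform distribution on $S$.

\medskip

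\textbf{Theorem 3.} Consider either Langevin dynamics. Assume that $\|\nabla^2U\|\le L$, that $\pi_y$ satisfies the log-Sobolev inequality with constant $\beta\lambda$ for all $y\in S$, and that $\osc\log(\diff\rho_0/\diff\mu_0)\le R$. Let $\eta'$ be given by Eq.~\eqref{eq:etaover} or Eq.~\eqref{eq:etaunder}, with $L$ and $\lambda$ replaced by
\begin{equation}
 L'=L+e^{R+1}\left(L+\frac1{\beta\sigma^2}\right),\qquad \lambda'=\lambda\left(1+\frac{e^{R+1}\ell^2}{\beta\lambda\sigma^4}\right)^{-1}.
\end{equation}
Let $0<\alpha\le\min\{1,\log(1+\eta')/(2R+5)\}$ and $n_0=\lceil\alpha^{-1}\log\max\{1,\osc_S(A_0-A)\}\rceil$. Then, for all $j\ge0$,
\begin{equation}
 \sd(A_{n_0+j}-A)\le e^{2R+1}e^{-\alpha j},\qquad
 \Var_{\mu_{n_0+j}}\left(\frac{\diff\rho_{n_0+j}}{\diff\mu_{n_0+j}}\right)\le e^{2R}e^{-4\alpha j}.
\end{equation}

\medskip

\textbf{Proof.} \emph{Step 1: The barriers disappear.} Let $b_n=A_n-A$, and let $\nu_n\propto e^{b_n}1_S$ be a probability density. The joint law $\mu_n(\diff z)\mathcal K_n(z,\diff y)$ equals $\nu_n(\diff y)\mu_y(\diff z)$. Choose $h_0\propto\diff\rho_0/\diff\mu_0$ with $1\le h_0\le e^R$, and define $h_{n+1}=P_n^*h_n$, with the adjoint taken in $L^2(\mu_n)$. Then $1\le h_n\le e^R$ for all $n$. Since $\mathcal K_nw_n=B_{n+1}/B_n$, induction shows that $\rho_n\propto h_n\mu_n$ and $\psi_n\propto e^{b_n}\Pi h_{n+1}$. Consequently,
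\begin{equation}\label{eq:bn}
 b_{n+1}=(1-\alpha)b_n-\alpha\log\Pi h_{n+1}+\mathrm{const}.
\end{equation}
It follows that $\osc b_n\le(1-\alpha)^n\osc b_0+R$. For $n\ge n_0$, which we assume from now on, we obtain $\osc b_n\le R+1$ and $\osc\log w_n\le\alpha(2R+1)$.

\emph{Step 2: $\|\nabla^2U_n\|\le L'$.} For $V=-\log\pi_y$ and a unit vector $e$, integration by parts under $\pi_y$ gives $\Cov(e\cdot x,\partial_eV)=1$ and $\Var(\partial_eV)=\E\,\partial_e^2V\le\beta L+\sigma^{-2}$. Hence $\Cov_{\pi_y}(\xi)\ge(\beta L+\sigma^{-2})^{-1}$. Moreover, $\nabla^2A=\sigma^{-2}-\sigma^{-4}\Cov_{\pi_y}(\xi)$. The density proportional to $K_\sigma(y-\xi(x))e^{A(y)}$ on the convex set $S$ is therefore strongly log-concave, and its covariance is at most $\sigma^4(\beta L+\sigma^{-2})$. The measure $\mathcal K_n(z,\cdot)$ is at most $e^{R+1}$ times this measure, so its covariance $C$ is at most $e^{R+1}\sigma^4(\beta L+\sigma^{-2})$. The only nonzero block of $\nabla^2\log B_n$ is $\sigma^{-4}C-\sigma^{-2}$, and the claim follows.

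\emph{Step 3: A Poincar\'e inequality.} Each $\pi_y$ satisfies $\Var_{\pi_y}f\le(\beta\lambda)^{-1}\Pi|\nabla f|^2(y)$. By the Cauchy--Schwarz inequality,
\begin{equation}
 |\nabla\Pi f|^2=\sigma^{-4}|\Cov_{\pi_y}(f,\xi)|^2\le\sigma^{-4}(\beta\lambda)^{-2}\,\Pi|\nabla f|^2 .
\end{equation}
The uniform distribution on a convex set of diameter $\ell$ satisfies $\Var F\le\ell^2\,\E|\nabla F|^2$~\cite{PW}. Thus $\nu_n$ satisfies the same inequality with $e^{R+1}\ell^2$ in place of $\ell^2$. For functions of the position, we conclude that
\begin{equation}
 \Var_{\mu_n}f=\int\Var_{\pi_y}f\,\nu_n(\diff y)+\Var_{\nu_n}\Pi f\le\frac1{\beta\lambda'}\int|\nabla f|^2\diff\mu_n .
\end{equation}
Take the norm $|\cdot|_*$ from the proof of Theorem 2 with $L'$ in place of $L$, and take gradients with respect to it. Rescaling and tensorization give $\eta'\Var_{\mu_n}f\le\int|\nabla f|_*^2\diff\mu_n$ on the whole state space.

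\emph{Step 4: Convergence.} By Step 2 and the proof of Theorem 2, $P_n^*$ satisfies Eq.~\eqref{eq:harnack} for all $z,z'$. For bounded $f$, apply it with $s=2$ to $|1+t(f-P_n^*f(z'))|$ and optimize over $t$. This gives
\begin{equation}
 |P_n^*f(z)-P_n^*f(z')|^2\le\big(e^{|z-z'|_*^2}-1\big)\big(P_n^*(f^2)-(P_n^*f)^2\big)(z').
\end{equation}
So $P_n^*f$ is Lipschitz, with $|\nabla P_n^*f|_*^2\le P_n^*(f^2)-(P_n^*f)^2$ almost everywhere. Integrating and using Step 3, we find $(1+\eta')\Var_{\mu_n}P_n^*f\le\Var_{\mu_n}f$. By Step 1, $\mu_{n+1}\le e^{\alpha(2R+1)}\mu_n$. Therefore $\Delta_n=\Var_{\mu_n}h_n$ satisfies
\begin{equation}
 \Delta_{n+1}\le\frac{e^{\alpha(2R+1)}}{1+\eta'}\Delta_n\le e^{-4\alpha}\Delta_n .
\end{equation}
Since $\Delta_{n_0}\le e^{2R}$ and $\int h_n\diff\mu_n\ge1$, this proves the second claim. The logarithm is $1$-Lipschitz on $[1,\infty)$, and the uniform distribution is at most $e^{R+1}\nu_n$. Hence $\sd(\log\Pi h_n)\le(e^{R+1}\Delta_n)^{1/2}$. Iterating Eq.~\eqref{eq:bn} now gives
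\begin{equation}
 \sd(b_{n_0+j})\le e^{-\alpha j}\Big(R+1+e^{(3R+1)/2}\,\alpha\sum_{i\ge1}e^{-\alpha i}\Big)\le e^{2R+1}e^{-\alpha j},
\end{equation}
which is the first claim.
\hfill$\square$

\section{Implementation}\label{sec:implementation}

We return to the unbiased dynamics of Theorem 1, with general $\xi$, a bandwidth $\sigma>0$, and a positive estimate $\hat\nu$ of the density $\nu$. With finitely many particles, the density estimate is unreliable where it is small. We therefore cap the weights where it falls below $\hat\nu/16$.

\medskip

\textbf{Algorithm 1.} Draw $N$ particles independently from $\rho_0$, and repeat the following cycle.
\begin{enumerate}
\item Move the particles independently with $P$. Call the new states $\bar z_i$ and their positions $\bar x_i$.
\item Form $\psi^N(y)=\frac1N\sum_jK_\sigma(y-\xi(\bar x_j))$ and $w^N=\min\{1,(\hat\nu/(16\psi^N))^\alpha\}$.
\item Draw independent standard Gaussian vectors $G_i$, and set $w_i=w^N(\xi(\bar x_i)+\sigma G_i)$.
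\item Independently for each $i$, keep particle $i$ with probability $w_i/\max_jw_j$. Otherwise replace it by a copy of $\bar z_j$, where $j$ is drawn with probability proportional to $w_j$.
\end{enumerate}

\medskip

The last step is a standard selection rule~\cite{DelMoral}. Only the collective variables are needed to compute the weights. Let $\rho_n^N$ be the empirical measure after $n$ cycles. Its mean-field counterpart $\rho_n$ follows Eq.~\eqref{eq:cycle} with $w\propto\max(m,1/16)^{-\alpha}$. The cap does not change the rate.

\medskip

\textbf{Lemma 2.} Assume A($\eta$), $0<\alpha\le\alpha_0$, and $\cD(\rho_0)<\infty$. Then the capped iteration satisfies
\begin{equation}\label{eq:capped}
 e^{q\cD(\rho_{n+1})}-1\le(1-\kappa)\big(e^{q\cD(\rho_n)}-1\big).
\end{equation}
In particular, $\cD(\rho_n)\le C_0(1-\kappa)^n$ with $C_0=(e^{q\cD(\rho_0)}-1)/q$.

\medskip

\textbf{Proof.} Let $\rho_n=h\mu$, so that $u=\|h\|_2^q$ and $u'=\|h\|_{-q}^{-q}$ are at least $1$. Take $w=\max(m,1/16)^{-\alpha}$. Since $w\le m^{-\alpha}$, Eq.~\eqref{eq:upper} still gives $\|\tilde h\|_2^q\le u^{1-\alpha}$. Put $F=H_{-q}^{-q}$, $X=H_2^2/\|h\|_2^2$, and $b=q(\alpha-\kappa)/2\le\kappa$. As $\alpha q\ge\kappa/2$ and $\kappa\le1/2$, we have $16^{-\alpha q}\le4^{-\kappa}\le1-\kappa$. By Lemma 1, Eq.~\eqref{eq:fiberlower}, and the weighted inequality of arithmetic and geometric means,
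\begin{equation}
 \|g\|_{-q,y}^{-q}\,w^{-q}\le\max\big\{u^{\alpha-\kappa}F^{1-\kappa}X^b,\,(1-\kappa)F\big\}\le u^{\alpha-\kappa}\big((1-\kappa)F+bX+\kappa-b\big).
\end{equation}
We integrate and use Eq.~\eqref{eq:fibers}. Since $u^{1-\kappa}\le(1-\kappa)u+\kappa\le u$, we obtain
\begin{equation}
 e^{q\cD(\rho_{n+1})}\le u^{1-\kappa}\big((1-\kappa)(u'-1)+1\big)\le(1-\kappa)uu'+\kappa .
\end{equation}
This is Eq.~\eqref{eq:capped}, because $uu'=e^{q\cD(\rho_n)}$.
\hfill$\square$

\medskip

\textbf{Theorem 4.} Under the assumptions of Lemma 2, let $S\subset\R^k$ be any measurable set with $1\le\cV=|S|K_\sigma(0)<\infty$, and suppose that $|\log(\hat\nu/\nu)|\le\delta$ on $S$. Then, for every $n$ and every measurable function $f$ of the full state with $|f|\le1$,
\begin{equation}\label{eq:particles}
 \E\left|\int f\diff\rho_n^N-\int f\diff\mu\right|\le2\sqrt{C_0}\,(1-\kappa)^{n/2}
 +25^ne^{C_0/\kappa}\left(3\sqrt{\frac{\cV}{N}}+e^{C_0}\sqrt{\nu(S^c)}+\delta\right).
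\end{equation}

\medskip

\textbf{Proof.} Put $\eps_N=\sqrt{\cV/N}$ and $\eps_S=e^{C_0}\sqrt{\nu(S^c)}+\delta$. For a random signed measure $\zeta$ on the state space, define the seminorm
\begin{equation}
 [\zeta]=\sup_F\E\int_S\left|\int F(z,y)\,\zeta(\diff z)\right|\diff y .
\end{equation}
The supremum runs over deterministic measurable $F$ with $|F|\le K_\sigma(0)$ and $\int_S|F(z,y)|\diff y\le1$ for all $z$. For deterministic $f$ with $|f|\le1$, it has the following properties.
\begin{itemize}
\item[(a)] Both $\E|\int f\diff\zeta|$ and $\E\int_S|\zeta K|\diff y$ are at most $[\zeta]$. To see this, take $F=f/|S|$ and $F=K_\sigma(y-\xi(x))$. Moreover, $[\zeta]$ is at most the expected total mass of $|\zeta|$.
\item[(b)] We have $[\zeta P]\le[\zeta]$ and $[f\zeta]\le[\zeta]$, since $PF$ and $fF$ are admissible whenever $F$ is.
\item[(c)] Let the pairs $(c_i,z_i)$ with $|c_i|\le1$ be conditionally independent given some $\sigma$-field, and let $\zeta$ be $\frac1N\sum_ic_i\delta_{z_i}$ minus its conditional mean. Then $[\zeta]\le\eps_N$. Indeed, $\int_SF(z,y)^2\diff y\le K_\sigma(0)$ gives $\E\int_S(\int F\diff\zeta)^2\diff y\le K_\sigma(0)/N$, and the Cauchy--Schwarz inequality applies.
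\end{itemize}
Let $e_n=[\rho_n^N-\rho_n]$, so that $e_0\le\eps_N$. Fix $n$, let $\bar\rho=\rho_nP$, and let $\bar\rho^N$ be the empirical measure after step 1. By (b) and (c), $\bar e=[\bar\rho^N-\bar\rho]\le e_n+\eps_N$.

We next compare the weights. Let $\psi=\bar\rho K=m\nu$ and $w=\min\{1,(\nu/(16\psi))^\alpha\}$, and define $w'$ in the same way with $\psi^N$ in place of $\psi$. On $S$, we have $|w^N-w'|\le\delta$. For fixed $y$, the function $\phi(t)=t\min\{1,(\nu(y)/(16t))^\alpha\}$ is nondecreasing and $1$-Lipschitz. Both terms on the right of
\begin{equation}
 (w'-w)\psi^N=\big(\phi(\psi^N)-\phi(\psi)\big)-w\,(\psi^N-\psi)
\end{equation}
are thus multiples of $\psi^N-\psi$ with factors in $[0,1]$, and so $|w'-w|\psi^N\le|\psi^N-\psi|$. Outside $S$, we use $|w^N-w|\le1$ and $\int_{S^c}\psi^N\le\int_{S^c}\psi+\int_S|\psi^N-\psi|$. Since $\|m\|_2\le e^{\cD(\rho_n)}\le e^{C_0}$, we have $\int_{S^c}\psi\le e^{C_0}\sqrt{\nu(S^c)}$. With (a), we obtain
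\begin{equation}\label{eq:weights}
 \E\int|w^N-w|\,\psi^N\diff y\le2\bar e+\eps_S .
\end{equation}

Let $\omega^N=\frac1N\sum_iw_i\delta_{\bar z_i}$ and $\omega=(Kw)\bar\rho$, with total masses $Z^N$ and $Z$. We write
\begin{equation}
 \omega^N-\omega=\big(\omega^N-(Kw^N)\bar\rho^N\big)+\big(K(w^N-w)\big)\bar\rho^N+(Kw)(\bar\rho^N-\bar\rho).
\end{equation}
The three terms are bounded by (c), by (a) with Eq.~\eqref{eq:weights}, and by (b). Hence $[\omega^N-\omega]\le3e_n+4\eps_N+\eps_S$. The identity
\begin{equation}
 \frac{\omega^N}{Z^N}-\frac\omega Z=\frac1Z\left(\omega^N-\omega+(Z-Z^N)\frac{\omega^N}{Z^N}\right)
\end{equation}
and (a) show that normalization multiplies this bound by at most $2/Z$. In step 4, the new particles are conditionally independent, and the conditional mean of their empirical measure is $\omega^N/Z^N$. Therefore
\begin{equation}\label{eq:recursion}
 e_{n+1}\le\eps_N+\frac2Z\,(3e_n+4\eps_N+\eps_S).
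\end{equation}
By Jensen's inequality and $\alpha\le1/2$,
\begin{equation}
 1\ge Z=\int\max(1,16m)^{-\alpha}\,m\diff\nu\ge(1+16\|m\|_2^2)^{-\alpha}\ge\frac{e^{-\cD(\rho_n)}}{\sqrt{17}} .
\end{equation}
By Eq.~\eqref{eq:recursion}, the quantity $e_n+2\eps_N+\eps_S$ thus grows by a factor of at most $6/Z\le25e^{\cD(\rho_n)}$ in cycle $n$. Lemma 2 gives $\sum_n\cD(\rho_n)\le C_0/\kappa$, so $e_n\le25^ne^{C_0/\kappa}(3\eps_N+\eps_S)$. Finally, Pinsker's inequality and Eq.~\eqref{eq:DKL} give $|\int f\diff\rho_n-\int f\diff\mu|\le2\sqrt{\cD(\rho_n)}$. The claim follows from (a) and Lemma 2.
\hfill$\square$

\medskip

Given $\eps\in(0,1)$, let $n$ be the first cycle at which the first term in Eq.~\eqref{eq:particles} is at most $\eps/2$. The total error is then at most $\eps$ if
\begin{equation}\label{eq:complexity}
 \frac{\cV}{N}+\nu(S^c)+\delta^2\le c\,\eps^{14/\kappa},
\end{equation}
where $c>0$ depends only on $\kappa$ and $C_0$. The number $\cV$ counts the kernel volumes needed to cover the populated part of the space of collective variables. The set $S$ may be disconnected, and $\hat\nu$ need not be accurate on the barriers between its components. The exponent in Eq.~\eqref{eq:complexity} is large, and we do not expect it to be sharp.

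\section{Applications}\label{sec:applications}

\subsection{Underdamped dynamics with a rate that ignores the momenta}

The choice $\xi(x)=x$ corresponds to the underdamped simulations of Ref.~\cite{PHHV}. Let $\|\nabla^2U\|\le L$ and $\sigma^2\le1/(2\beta L)$. By Eq.~\eqref{eq:restrained} and the Bakry--\'Emery criterion, Theorem 2 applies with $\lambda=L$ (for $\sigma=0$, $\pi_y$ is a point mass). With $\theta=L^{-1/2}$ and $\gamma=\frac52L^{1/2}$, it gives $\eta=1/20$. A single numerical contraction factor thus holds for all potentials with bounded Hessian, at every temperature and in every dimension.

For $\sigma=0$, even the Hessian bound can be removed. Let the stride consist of any Markov kernel that preserves $\mu$, followed by a partial refreshment $v\mapsto av+\sqrt{(1-a^2)/\beta}\,G$ with $0<a<1$. For two states with the same position, the Gaussian refreshment kernel satisfies Eq.~\eqref{eq:harnack} with $|v|_*^2=\beta a^2|v|^2/(1-a^2)$. By Jensen's inequality, so does $P^*$. Assumption A($\eta$) therefore holds with $\eta=a^{-2}-1$ for every potential, including the quartic ones of Ref.~\cite{PHHV}.

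\subsection{A few collective variables at low temperature}

Let $\xi$ consist of the first $k$ coordinates, and let $\|\nabla^2U\|\le L$. Suppose that $U$ is $\lambda_0$-strongly convex in the other $d-k$ coordinates. No weak coupling between the two groups is assumed. For $\sigma^2=\lambda_0/(4\beta L^2)$, the Hessian of $-\beta^{-1}\log\pi_y$ in the direction $(a,b)\in\R^k\times\R^{d-k}$ is at least
\begin{equation}
 \left(\frac{4L^2}{\lambda_0}-L\right)|a|^2-2L|a||b|+\lambda_0|b|^2\ge\frac{\lambda_0}2\left(|a|^2+|b|^2\right).
\end{equation}
Theorem 2 thus applies with $\lambda=\lambda_0/2$, uniformly in $\beta$ and $d$.

Now fix such a potential that tends to infinity and has finitely many global minima, all nondegenerate, and let $\beta\to\infty$. By Laplace's method, balls around the values of $\xi$ at these minima, with radius a fixed multiple of $\sigma$, carry any prescribed fraction of $\nu$ below one. Hence $\cV$ stays bounded. Start from Eq.~\eqref{eq:warm} with one set per global minimum and fixed positive weights. By Theorem 4, both the number of cycles and the number of particles needed for a given accuracy stay bounded as $\beta\to\infty$.

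If the free energy is unknown, we use Theorem 3 with $A_0=0$ and with $S$ and $R$ fixed. Then $L'$ is bounded, $\lambda'$ and the admissible $\alpha$ are of order $1/\beta$, and $\osc_SA=O(\beta)$. The free energy is learned to accuracy $\eps$ in $O(\beta\log(\beta/\eps))$ cycles. With two or more minima, the relaxation time of plain Langevin dynamics is exponential in $\beta$.

\subsection{Higher dimensions -- phase coexistence}

Barriers can also grow with the size of the system. Consider the mean-field model
\begin{equation}
 U(x)=\sum_{i=1}^dV(x_i)-\frac J2\,\xi(x)^2,\qquad \xi(x)=\frac1{\sqrt d}\sum_{i=1}^dx_i,\qquad V(t)=\frac{\lambda_0}2t^2+V_1(t),
\end{equation}
where $0<J<\lambda_0$ and both $V_1$ and $V_1''$ are bounded. The Hessian of $U$ is bounded uniformly in $d$. For $\sigma^2=1/(\beta J)$, the restraint in Eq.~\eqref{eq:restrained} cancels the interaction, and $\pi_y$ is a product measure. This is the Hubbard--Stratonovich decomposition, used for log-Sobolev inequalities in Ref.~\cite{BB}. The Holley--Stroock criterion and tensorization give $\lambda=\lambda_0e^{-\beta\osc V_1}$ for all $d$ and $y$. The marginal is explicit:
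\begin{equation}
 \nu(y)\propto e^{-d\,\Psi(y/\sqrt d)},\qquad \Psi(t)=\frac{\beta Jt^2}2-\log\int e^{-\beta V(s)+\beta Jts}\diff s .
\end{equation}
Suppose that $\Psi$ has several global minima, all nondegenerate. The corresponding phases are separated by free energy barriers proportional to $d$. By Laplace's method, $\nu$ concentrates on intervals of bounded total length, so $\cV$ is bounded uniformly in $d$. Starting from fixed positive weights of the phases, Algorithm 1 reaches any given accuracy with numbers of cycles and particles that do not grow with $d$. This model can also be sampled directly through its product structure, and it serves here only as a test of the assumptions.

\section{Summary and Outlook}\label{sec:summary}

We have shown that birth-death moves need to see only the variables that carry the metastability. Under a conditional log-Sobolev inequality, they drive overdamped or underdamped Langevin dynamics to its full equilibrium at an explicit rate that is independent of the barriers and the dimension. The same independence holds for the number of particles. When the moves are matched with an adaptive bias, the free energy does not have to be known in advance.

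Several questions remain. Our results concern a positive stride, and the rate per unit time that we obtain degenerates as $\theta\to0$. For $\sigma>0$, they use the displaced birth-death term and do not cover the term read at the center of the kernel. Theorem 4 needs an initial ensemble that populates all relevant states, and its bound is neither uniform in time nor of the Monte Carlo order $N^{-1/2}$ once $n$ is optimized. Theorem 3 is proved only in the mean-field limit. A finite-particle version of it, started from a single metastable state, would also have to describe how new states are discovered.

\end{document}
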